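# ACTING IS ALSO WRITING: THE CLOSURE AND IRRECOVERABLE DEBT OF FROZEN REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation debt is the value lost by controlling a changed environment through a frozen code. For one decision it is locally a projection residual. In closed loop the projection can be wrong, because actions enter later codes, and arbitrarily small changes of action can store what the encoder would discard. We determine exactly what can be stored. Every linear history encoder $\phi$ has a *closure* $\bar\phi$, found by a polynomial-time elimination, such that the limits of behaviors executable from $\phi$ are precisely the behaviors executable from $\bar\phi$. The closure depends on the encoder alone. The two codes have equal value in every finite-horizon environment with observation densities and continuous dependence on actions, however nonlinear. For smooth problems, the debt–motion conservation law holds with $\bar\phi$ in place of $\phi$, with no regularity assumption on the encoded optimum. We also classify encoders with an arbitrary nonlinear recurrence and an additive input layer. For generic input weights, such an encoder is its own closure if its width is at most the observation dimension. With one more unit, its debt is zero in all of these environments.

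## 1 Introduction

When an encoder is frozen and only the policy head is retrained, which losses are permanent? Anonymous (2027) answer this for a single decision. They project the derivative of the optimal action onto functions of the code and obtain a conservation law $\Omega=\Gamma_\phi+\Lambda_\phi$, in which $\Gamma_\phi$ is irrecoverable debt. Their sequential version assumes that the encoded problem has a smooth Bellman objective whose derivatives are conditional means of the raw ones. This leaves open when the formula is valid in closed loop, and what replaces it otherwise.

Take independent $X,U\sim\mathrm{Unif}[-1,1]$, two actions in $[-2,2]$, and return
$$-\tfrac12(a_1-X)^2-\tfrac12(a_2-\theta U)^2,\qquad |\theta|\le1.$$
The first code is $(X,U)$. Compare two choices for the second code: $X$ and $a_1$. They coincide on every nominal trajectory, and projection assigns both the debt $\theta^2/6$. This is correct for $X$. For $a_1$ the debt is zero. The first stage rounds $X$ to the grid $\eta\mathbb Z$ and adds $\eta U/4$. The second stage reads $U$ from the remainder, and the loss vanishes with $\eta$. If the second code is read with error $\sigma<|\theta|/3$, the choice $\eta^2=16|\theta|\sigma/3$ still loses at most $3|\theta|\sigma$. Thus the nominal joint law of histories and codes does not determine debt.

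This use of a visible action goes back to Bismut (1973) and Sandell and Athans (1974). General encoders pose a harder problem. They mix actions with observations, so several stages may have to cooperate to pass one bit. Information recovered at one stage may open a channel at the next. A converse must exclude every measurable scheme, including schemes that exploit singular correlations between codes.

Our main result is that *irrecoverable debt is the debt of the closure*. Theorem 3 identifies all limits of executable behavior. Corollaries 4 and 5 characterize zero debt for shifts of any size. Theorem 7 gives the closed-loop conservation law and the value of task evidence. Proposition 8 shows that, for linear codes, recovery tolerates read errors proportional to the shift.

## 2 Frozen Codes in Closed Loop

At stages $h=1,\dots,N$, the agent receives $o_h\in\mathbb R^p$ and chooses $a_h\in\mathsf A$, where $\mathsf A\subset\mathbb R^m$ is compact and convex with nonempty interior. The history is $z_h=(o_{\le h},a_{<h})$, and the frozen code is a vector $c_h=\phi_h(z_h)$.

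A *behavior* is a Borel map $o\mapsto a(o)\in\mathsf A^N$ in which $a_h$ depends only on $o_{\le h}$. A *head* is a sequence of Borel maps $\pi_h$ from code values to $\mathsf A$. It generates a behavior through the recursion $a_h=\pi_h(c_h)$. Let $\mathcal X_\phi$ be the set of behaviors so generated. This set does not depend on the environment.

**Assumption 1 (Environment).** *The parameter $\theta$ ranges over a ball about $0\in\mathbb R^d$. Each observation has a conditional Lebesgue density $p_{\theta,h}(\cdot\mid o_{<h},a_{<h})$, which for each $o_{<h}$ is an $L^1$-continuous function of $(\theta,a_{<h})$. The expected total reward given all observations and actions, $R_\theta(o,a)$, is uniformly bounded and continuous in $a$. All these functions are jointly Borel.*

Hidden states, nonlinear dynamics and non-Gaussian noise are allowed. Write $P^a_\theta$ for the law of the observations under behavior $a$, and $V^a_\theta$ for its value. As in Anonymous (2027), set
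$$V^\star_\theta=\sup_a V^a_\theta,\qquad V^\star_{\theta,\phi}=\sup_{a\in\mathcal X_\phi}V^a_\theta,\qquad \alpha_\phi(\theta)=V^\star_\theta-V^\star_{\theta,\phi}.$$
Randomized heads give the same suprema, by conditioning on their seeds. Let $Q^\star_{\theta,h}(z_h,a_h)$ be the optimal expected total reward given the raw history and current action.

We treat two classes of encoders. A code is *linear* if each $c_h$ is a linear function of $z_h$. Examples are frame stacks, temporal convolutions, linear state-space layers and frozen Kalman filters. A code is *additive recurrent* if
$$c_1=Wo_1,\qquad c_h=F_h(c_{h-1})+Ba_{h-1}+Wo_h\in\mathbb R^k, \tag{1}$$
with arbitrary Borel maps $F_h$. Injective Borel post-processing does not change $\mathcal X_\phi$, so (1) includes Elman networks with injective activation.

## 3 The Closure of a Code

**Definition 2 (Closure).** *Let $\phi$ be linear. Put $\bar c_1=c_1$, and suppose $\bar c_1,\dots,\bar c_{h-1}$ are defined. A* relation *on $I\subseteq\{1,\dots,h-1\}$ is an identity of linear forms in the history,*
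$$\ell^\top c_h=\sum_{s\in I}\big(\lambda_s^\top\bar c_s+\beta_s^\top a_s\big). \tag{2}$$
*Call $I$ a* writing set *if some relation on $I$ has $\beta_s\ne0$ for every $s\in I$. Let $I_h$ be the largest writing set, and put*
$$\bar c_h=\big(c_h,\ (\bar c_s,a_s)_{s\in I_h}\big).$$
*For an additive recurrent code, put $\bar c_h=c_h$ if $\operatorname{ran}B\subseteq\operatorname{ran}W$, and $\bar c_h=(c_{\le h},a_{<h})$ otherwise. The resulting code is $\bar\phi$.*

The empty set is a writing set. A generic linear combination of relations shows that unions of writing sets are writing sets, so $I_h$ exists.

To compute $I_h$, start from $I=\{1,\dots,h-1\}$. Repeatedly delete a stage $s$ for which every relation on the current set has $\beta_s=0$. No member of a writing set is ever deleted. The terminal set is a writing set, again by generic combination, and hence equals $I_h$. After repeated components are removed, each $\bar c_s$ is a sublist of the original codes and actions. The procedure therefore uses polynomially many rank computations on matrices of polynomial size.

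For example, let $o_h=(x_h,u_h)$, $c_1=o_1$, $c_2=o_2$, and
$$c_3=x_1+x_2+a_1+a_2.$$
Neither early stage can write alone, because the other's observation hides its action. Together they form a writing set, and $\bar c_3$ contains both early observations in full. Now remove $a_1$ from $c_3$. The elimination deletes stage 1 and then stage 2, so $\bar c_3=c_3$.

**Theorem 3 (Closure theorem).** *Let $\phi$ be linear or additive recurrent, and let $\nu$ be any absolutely continuous probability law on $\mathbb R^{pN}$. A behavior is a limit in $\nu$-probability of members of $\mathcal X_\phi$ if and only if it agrees $\nu$-almost everywhere with a member of $\mathcal X_{\bar\phi}$.*

The two outcomes of the elimination give the two directions. Surviving stages can align their terms in (2) on common grids and transmit their codes at arbitrarily small cost. The action of a deleted stage can be absorbed into the observations by a volume-preserving shear. These shears need not be causal, but they compose in the order of deletion. Convergence of volume-preserving bijections then prevents new information from appearing in the limit. Appendix A gives the proof.

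**Corollary 4 (Value and adaptation sufficiency).** *Let $\phi$ be as in Theorem 3, and consider environments satisfying Assumption 1.*

*(i) $\alpha_\phi(\theta)=\alpha_{\bar\phi}(\theta)$ for every $\theta$.*

*(ii) Suppose each $Q^\star_{\theta,h}(z_h,\cdot)$ has a unique maximizer. Then $\alpha_\phi(\theta)=0$ if and only if, along the optimal trajectory, each action is almost surely a function of $\bar c_h$.*

*(iii) A linear code has zero debt in every such environment if and only if $o_{\le h}\mapsto\bar c_h(o_{\le h},0)$ is injective for every $h$.*

Part (ii), applied across a family, characterizes what Anonymous (2027) call prospective realizability. Part (iii) is a rank test on the encoder weights.

**Corollary 5 (One extra unit).** *Fix the width $k$ in (1). For almost every $(B,W)$ and all recurrences $F_h$:*

*(i) if $k\le p$, then $\bar\phi=\phi$;*

*(ii) if $k\ge p+1$, then $\alpha_\phi(\theta)=0$ for every horizon and every environment satisfying Assumption 1.*

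In case (ii) the encoder need not have been trained, and the head has no memory of its own.

## 4 Debt–Motion Geometry in Closed Loop

We now compute the debt that remains. Smoothness is required only of the raw problem.

**Assumption 6 (Smooth raw control).** *There are constants $\mu,K,r>0$ such that the following hold at every stage and history.*

*(i) $Q^\star_{\theta,h}$ is $\mu$-strongly concave in $a_h$.*

*(ii) The derivatives of $\nabla_{a_h}Q^\star_{\theta,h}$ in $a_h$ and in $\theta$ exist, have norm at most $K$, and are continuous in $(\theta,a_{\le h})$.*

*(iii) The nominal maximizer $a_{0,h}(z_h)$ lies at distance at least $r$ from $\partial\mathsf A$ and is a Borel function of $\bar c_h$.*

The last requirement holds, in particular, when the original code determines the nominal action at every history.

Let $a^0$ be the nominal optimal behavior. Undecorated expectations use $P_0=P^{a^0}_0$. Along this trajectory define
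$$H_h=-\nabla^2_{a_h}Q^\star_{0,h},\qquad G_h=\nabla_\theta\nabla_{a_h}Q^\star_{\theta,h}\big|_{\theta=0},\qquad J_h=H_h^{-1}G_h.$$
For any code $\psi$, let $L_{\psi,h}=\mathbb E[H_h\mid\psi_h]^{-1}\mathbb E[G_h\mid\psi_h]$, and put
$$\Omega=\tfrac12\sum_h\mathbb E[J_h^\top H_hJ_h],\qquad \Lambda_\psi=\tfrac12\sum_h\mathbb E[L_{\psi,h}^\top H_hL_{\psi,h}],$$
$$\Gamma_\psi=\tfrac12\sum_h\mathbb E[(J_h-L_{\psi,h})^\top H_h(J_h-L_{\psi,h})].$$
These are the tensors of Anonymous (2027). Orthogonality gives $\Omega=\Gamma_\psi+\Lambda_\psi$ for every $\psi$. The next theorem identifies the code whose tensors describe attainable value.

**Theorem 7 (Closed-loop conservation).** *Let $\phi$ be linear or additive recurrent. Under Assumptions 1 and 6,*
$$\alpha_\phi(\theta)=\theta^\top\Gamma_{\bar\phi}\theta+o(\|\theta\|^2),\qquad V^\star_{\theta,\phi}-V^{a^0}_\theta=\theta^\top\Lambda_{\bar\phi}\theta+o(\|\theta\|^2). \tag{3}$$
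*More generally, let $\rho$ be a law on the unit ball, with mean $v_\rho$ and second-moment matrix $\Sigma_\rho$. As $t\downarrow0$, uniformly in $\rho$,*
$$\inf_{a\in\mathcal X_\phi}\int(V^\star_{t\vartheta}-V^a_{t\vartheta})\,\rho(d\vartheta)=t^2\big\{\operatorname{tr}(\Omega\Sigma_\rho)-v_\rho^\top\Lambda_{\bar\phi}v_\rho\big\}+o(t^2). \tag{4}$$

Projection onto the original code therefore overstates the debt by exactly
$$\Gamma_\phi-\Gamma_{\bar\phi}=\tfrac12\sum_h\mathbb E\big[(L_{\bar\phi,h}-L_{\phi,h})^\top H_h(L_{\bar\phi,h}-L_{\phi,h})\big].$$
When $\bar\phi=\phi$, the second-order conclusion of Anonymous (2027, Theorem 10) holds without their compatibility assumption. When the displayed difference is nonzero, the hypotheses of that theorem must fail.

**Task evidence.** Suppose the shift is $t\vartheta$ with $\|\vartheta\|\le1$, and the head is chosen after seeing evidence $Y$ about $\vartheta$. Applying (4) to each posterior gives Bayes regret
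$$t^2\{\operatorname{tr}(\Omega\Sigma)-\operatorname{tr}(\Lambda_{\bar\phi}R_Y)\}+o(t^2),$$
where $\Sigma$ and $R_Y$ are the second moments of $\vartheta$ and of its posterior mean. The one-decision pairing of representation and evidence thus extends to sequential control, with the closure as the representation.

### 4.1 Finite precision

Exact recovery uses infinitely many digits. Recovery up to any fixed fraction of the second-order value needs only a precision proportional to the shift.

**Proposition 8 (Read errors).** *In Theorem 7, let $\phi$ be linear and let $a_{0,h}$ be a Lipschitz function of $c_h$. For every unit vector $u$ and $\epsilon>0$, there is $\kappa>0$ with the following property. For all small $t$, some head has regret at most*
$$t^2(u^\top\Gamma_{\bar\phi}u+\epsilon)$$
*at $\theta=tu$, even if each code is read with an arbitrary Borel history-dependent error of norm at most $\kappa t$.*

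## 5 Related Work and Discussion

Debt, motion and their pairing with evidence are due to Anonymous (2027). A frozen code generally gives a nonclassical information structure, in which actions can signal (Witsenhausen, 1968; Ho and Chu, 1972). Using actions as memory is also familiar in reinforcement learning (Peshkin et al., 1999). Recent work studies linear optimality in Witsenhausen's example (Lu and Li, 2026) and the recurrent memory needed for imitation (Li et al., 2026).

The writing construction builds on known ideas. Bismut (1973) and Sandell and Athans (1974) embed observations in shared controls. Chen and Wornell (2001) signal by quantizing a known host. Philosof et al. (2011) align two senders on a lattice when each knows part of the interference. On the converse side, existence theory for dynamic teams commonly imposes absolute continuity on the observation channels (Gupta et al., 2015). Saldi and Yüksel (2022) survey these results and the failures of closedness outside them.

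The contributions here are the closure, the converse showing that it exhausts signaling at vanishing cost, and the resulting debt laws. To our knowledge, limits of executable behavior had not been characterized for general linear information structures. Theorem 3 covers sequential teams with linear observations and absolutely continuous primitives, since all primitives may be placed in $o_1$.

The results concern what heads can express. We do not claim that gradient training finds the discontinuous heads constructed here, or that an optimal head always exists. Gated encoders also remain unclassified. For them, linearizing Definition 2 can give the wrong answer.

**Proposition 9 (A multiplicative obstruction).** *Let $o_1,o_2$ be independent standard Gaussians in $\mathbb R^2$, let $\mathsf A=[-1,1]$, and take*
$$c_1=o_1,\qquad c_2=(o_2,\ a_1+o_1^\top o_2).$$
*Every linearization of this code has $I_2=\{1\}$. Nevertheless, the behavior $(0,\operatorname{sign}o_{1,1})$ is not a limit in probability of members of $\mathcal X_\phi$.*

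The proof adapts the Fourier argument showing that a set containing a translate of every plane in $\mathbb R^3$ cannot be null (Falconer, 1980).

## Appendix Guide

Appendix A proves the closure theorem without reference to rewards or dynamics. Appendix B derives its consequences for value. Appendix C proves the local law and its finite-precision form. Appendix D treats the multiplicative example.

## A The Closure Theorem

### A.1 Two structural properties

The proof uses only the following properties of $(\phi,\bar\phi)$.

**(W)** Up to repeated components, $\bar c_h=(c_h,(\bar c_s,a_s)_{s\in I_h})$, and there is an identity
$$\ell_h^\top c_h=\sum_{s\in I_h}x_{hs},\qquad x_{hs}=\lambda_{hs}(\bar c_s)+\beta_{hs}^\top a_s,$$
with each $\lambda_{hs}$ Borel and each $\beta_{hs}\ne0$.

**(S)** For each $h$ there are a matrix $S_h$ and a Borel map $\Phi_h$ with the following property. Whenever $a_{<h}$ is generated by a head on $\bar\phi$, the map
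$$T^a_h(o)=o+S_ha_{<h}(o),\qquad o\in\mathbb R^{ph},$$
is a Lebesgue-preserving Borel bijection. Moreover, $\bar c_h(o,a_{<h}(o))$ and $\Phi_h(T^a_ho)$ are Borel functions of each other. These two functions may depend on the head, but $S_h$ and $\Phi_h$ do not.

**Lemma 10.** *Linear and additive recurrent codes satisfy (W) and (S).*

*Proof. Recurrent codes.* If $\operatorname{ran}B\not\subseteq\operatorname{ran}W$, choose $\ell$ with $\ell^\top W=0$ and $\ell^\top B\ne0$. Multiplying (1) by $\ell^\top$ gives (W) with $I_h=\{h-1\}$. For a given head, $(c_{\le h},a_{<h})$ and $(Wo_s)_{s\le h}$ determine each other. This gives (S) with $S_h=0$.

Otherwise $B=WM$ for some matrix $M$, and (W) holds with $I_h=\varnothing$ and $\ell_h=0$. Let $T^a_h$ replace $o_s$ by $o_s+Ma_{s-1}(o)$ for $2\le s\le h$. This triangular map is a Lebesgue-preserving bijection, and $c_h(o,a(o))=c_h(T^a_ho,0)$. This gives (S).

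*Linear codes.* Property (W) is Definition 2. For (S), fix $h$. Let $s_1,\dots,s_n$ be the stages deleted by the elimination, in order. Put $I^0=\{1,\dots,h-1\}$ and $I^j=I^{j-1}\setminus\{s_j\}$, so that $I^n=I_h$. Write $e_sb$ for the action sequence with $b$ at stage $s$ and zero elsewhere.

*Step 1: an observation shift imitates each deleted action.* Let $D_j=(c_h,(\bar c_s)_{s\in I^{j-1}})$, a linear map of the history. We claim that some matrix $M_j$ satisfies
$$D_j(M_jb,0)=D_j(0,e_{s_j}b)\qquad\text{for all }b\in\mathbb R^m. \tag{5}$$
If not, some vector $\xi$ annihilates the range of $D_j(\cdot,0)$ but not that of $D_j(0,e_{s_j}\cdot)$. Then
$$\xi^\top D_j(o,a)=\sum_{s<h}\beta_s^\top a_s,\qquad \beta_{s_j}\ne0.$$
This is a relation on $I^0$ whose only codes are $c_h$ and those indexed by $I^{j-1}$. The deletion rule gives $\beta_{s_1}=0$. If $j>1$, it is therefore a relation on $I^1$, so $\beta_{s_2}=0$. Continuing gives $\beta_{s_j}=0$, a contradiction.

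*Step 2: each imitation is a shear.* Fix a head $\pi$ on $\bar\phi$. Let $a^{(j)}(o)$ be the actions before stage $h$ when the stages in $I^j$ use $\pi$ and the others play zero. Zero need not belong to $\mathsf A$, since this is only an algebraic construction. Define
$$\tau_j(o)=o+M_ja^{(j-1)}_{s_j}(o).$$
For $s\in I^{j-1}$ with $s\le s_j$, the code $\bar c_s$ does not depend on $a_{s_j}$. Hence (5) gives $\bar c_s(M_jb,0)=0$. By induction over these stages,
$$a^{(j-1)}_{s_j}(o+M_jb)=a^{(j-1)}_{s_j}(o)\qquad\text{for all }b.$$
Thus $\tau_j$ translates each coset of $\operatorname{ran}M_j$ within itself by a constant vector. It is a Borel bijection and preserves Lebesgue measure by Fubini's theorem.

*Step 3: the shears compose.* Let $a'$ be $a^{(j-1)}(o)$ with entry $s_j$ set to zero. By (5), the histories $(o,a^{(j-1)}(o))$ and $(\tau_jo,a')$ have the same value of $D_j$. Therefore $a'_s=\pi_s(\bar c_s(\tau_jo,a'))$ for $s\in I^j$. The causal recursion has a unique solution, so $a'=a^{(j)}(\tau_jo)$.

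Each step therefore preserves $c_h$ and the codes and actions of all remaining stages. With $T=\tau_n\circ\dots\circ\tau_1$ and $a=a^{(0)}$, we obtain
$$T(o)=o+\sum_jM_ja_{s_j}(o),\qquad \bar c_h(o,a(o))=\bar c_h\big(To,a^{(n)}(To)\big).$$
The first identity defines $S_h$.

*Step 4: surviving actions can be subtracted.* Put $\Phi_h(y)=\bar c_h(y,0)$. Then
$$\bar c_h(y,a^{(n)}(y))=\Phi_h(y)+\bar c_h(0,a^{(n)}(y)).$$
The left side lists $a^{(n)}_s(y)$ for $s\in I_h$, and all other entries of $a^{(n)}$ vanish. It therefore determines $\Phi_h(y)$. Conversely, $\Phi_h(y)$ lists $\bar c_s(y,0)$ for $s\in I_h$. From these, the actions $a^{(n)}_s(y)$ can be computed in increasing order of $s$, which determines the left side. ∎

### A.2 Limits of volume-preserving maps

The next lemma rests on a standard fact about measure-preserving transformations. We include the proof.

**Lemma 11.** *Let $\nu$ be an absolutely continuous probability law on a Euclidean space. Let $T_n,T$ be Lebesgue-preserving Borel bijections with $T_n\to T$ in $\nu$-probability.*

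*(a) For bounded Borel $g$, we have $g\circ T_n\to g\circ T$ in $L^2(\nu)$.*

*(b) Let $\Phi$ be Borel and let $g_n$ be uniformly bounded Borel functions. Every weak $L^2(\nu)$ limit of $g_n(\Phi(T_n))$ is almost surely a function of $\Phi(T)$.*

*Proof.* We first show that, for $f\in L^1(\nu)$,
$$\sup_{|g|\le1}\Big|\int f\,(g\circ T_n-g\circ T)\,d\nu\Big|\longrightarrow0. \tag{6}$$
If $w$ is the density of $\nu$, the supremum equals $\|(fw)\circ T_n^{-1}-(fw)\circ T^{-1}\|_{L^1}$. Composition with these bijections is an isometry. So it suffices to treat $fw=\mathbf 1_A$, where $A\subseteq\{w>0\}$ has finite Lebesgue measure.

On $A$, we have $T_n\to T$ in Lebesgue measure. Testing against continuous compactly supported functions shows that $\mathbf 1_{T_nA}\to\mathbf 1_{TA}$ weakly in $L^2$. The norms are equal, so the convergence is strong. For indicators this is also $L^1$ convergence, which proves (6).

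For (a), expand the square and apply (6) twice: with $f=1$ and test function $g^2$, and with $f=g\circ T$ and test function $g$.

For (b), work coordinatewise. Let $Z$ be the weak limit and put $f=Z-\mathbb E_\nu[Z\mid\Phi(T)]$. Since $\int f\,g_n(\Phi(T))\,d\nu=0$, equation (6) gives
$$\int f^2\,d\nu=\int fZ\,d\nu=\lim_n\int f\,g_n(\Phi(T_n))\,d\nu=0.\qquad∎$$

### A.3 Simultaneous writing

**Lemma 12.** *Assume (W). For each $\eta>0$ there are Borel maps $E_s$ with $\|E_s(\bar c_s,y)-y\|\le\eta$ and the following property. If every $s\in I_h$ plays $a_s=E_s(\bar c_s,y_s)$, for any $y_s$, then a fixed Borel function of $c_h$ recovers $(\bar c_s)_{s\in I_h}$.*

*Proof.* Encode each vector $\bar c_s$ as an infinite bit string, with Borel encoding and decoding. If all $I_h$ are empty there is nothing to prove. Otherwise enumerate the triples $(h,s,i)$ with $s\in I_h$ and $i\ge1$ as $(h_j,s_j,i_j)_{j\ge1}$. Let $\beta_-$ and $\beta_+$ be the smallest and largest of the norms $\|\beta_{hs}\|$. Choose positive scales with
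$$q_1\le\eta\beta_-/2,\qquad q_{j+1}\le\frac{\beta_-}{16N\beta_+}\,q_j. \tag{7}$$

Stage $s$ starts from $y$. At step $j$ it does nothing unless $s\in I_{h_j}$. In that case it moves along $\beta_{h_js}$ by the least nonnegative amount that makes
$$x_{h_js}\equiv \zeta\,q_j/2\pmod{q_j}.$$
Here $\zeta$ is bit $i_j$ of $\bar c_s$ if $s=s_j$, and zero otherwise. The move has length at most $q_j/\beta_-$. The moves therefore converge, to a point $E_s(\bar c_s,y)$ within $\eta$ of $y$.

All moves after step $j$ change $\sum_{s\in I_{h_j}}x_{h_js}$ by at most $2N\beta_+q_{j+1}/\beta_-\le q_j/8$. By (W), the number $\ell_{h_j}^\top c_{h_j}$ is thus within $q_j/8$ of $0$ or of $q_j/2$ modulo $q_j$, according to bit $i_j$ of $\bar c_{s_j}$. Every bit can be decoded. ∎

### A.4 Proof of Theorem 3

*Every limit is executable from the closure.* Let $a^n\in\mathcal X_\phi\subseteq\mathcal X_{\bar\phi}$ converge to $a$ in $\nu$-probability. Suppose inductively that, after a change on a null set, $a_{<h}$ is generated by a head on $\bar\phi$. By (S), the maps $T_h^{a^n}$ and $T^a_h$ are Lebesgue-preserving bijections, and $T_h^{a^n}\to T^a_h$ in probability. Each $a^n_h$ is an $\mathsf A$-valued function of $\Phi_h(T_h^{a^n}o)$. Lemma 11(b), applied to the marginal of $o_{\le h}$, makes $a_h$ almost surely a function of $\Phi_h(T^a_ho)$, and hence of $\bar c_h$. This completes the induction.

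*Every behavior of the closure is a limit.* Let $a\in\mathcal X_{\bar\phi}$. By (S), write $a_h=g_h(\Phi_h(T^a_ho))$ with $g_h$ Borel and $\mathsf A$-valued. Fix a ball in $\mathsf A$ with center $a_\circ$ and radius $r_\circ$. For $\epsilon\in(0,1)$, use Lemma 12 with $\eta=\epsilon r_\circ$ and define recursively
$$a^\epsilon_h=E_h\Big(\bar c_h,\ (1-\epsilon)\,g_h\big(\Phi_h(T_h^{a^\epsilon}o)\big)+\epsilon a_\circ\Big).$$
This action lies in $\mathsf A$ by convexity and is a function of $\bar c_h$ by (S).

From $c_h$, stage $h$ decodes $\bar c_s$ and recomputes $a^\epsilon_s$ for each $s\in I_h$. It thereby recovers $\bar c_h$, so $a^\epsilon\in\mathcal X_\phi$.

Finally, if $a^\epsilon_{<h}\to a_{<h}$ in probability as $\epsilon\downarrow0$, then $T_h^{a^\epsilon}\to T^a_h$. Lemma 11(a) gives $a^\epsilon_h\to a_h$. Induction on $h$ finishes the proof. ∎

## B Values and Zero Debt

**Lemma 13.** *Under Assumption 1, suppose $\theta_n\to\theta$ and $a^n_{<h}\to a_{<h}$ in $P^a_\theta$-probability. Then the law of $o_{\le h}$ under $P^{a^n}_{\theta_n}$ converges in total variation to its law under $P^a_\theta$. In particular, $a^n\to a$ in $P^a_\theta$-probability implies $V^{a^n}_\theta\to V^a_\theta$.*

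*Proof.* Telescoping the product of conditional densities bounds the $L^1$ distance by
$$\sum_{s\le h}\mathbb E^a_\theta\big\|p_{\theta_n,s}(\cdot\mid o_{<s},a^n_{<s})-p_{\theta,s}(\cdot\mid o_{<s},a_{<s})\big\|_1.$$
Each integrand is at most 2 and tends to zero in probability. The statement about values follows because $R_\theta$ is bounded and continuous in the actions. ∎

Backward induction from $Q^\star_{\theta,N}=R_\theta$ shows that $Q^\star_{\theta,h}$ is Borel and continuous in $a_{\le h}$. Put
$$\Delta_{\theta,h}(z,y)=\max_{y'\in\mathsf A}Q^\star_{\theta,h}(z,y')-Q^\star_{\theta,h}(z,y)\ge0.$$
Telescoping the Bellman recursion gives
$$V^\star_\theta-V^a_\theta=\sum_h\mathbb E^a_\theta\,\Delta_{\theta,h}(z_h,a_h). \tag{8}$$

*Proof of Corollary 4.* (i) Given $a\in\mathcal X_{\bar\phi}$, apply Theorem 3 with $\nu$ standard Gaussian. Every $P^a_\theta$ is absolutely continuous with respect to $\nu$. By Lemma 13, a single sequence $a^n\in\mathcal X_\phi$ therefore has $V^{a^n}_\theta\to V^a_\theta$ for every $\theta$.

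(ii) The stated condition gives $\alpha_{\bar\phi}(\theta)=0$, so it is sufficient by (i). Conversely, let $a^n\in\mathcal X_\phi$ have regret tending to zero, and let $a^\star$ be the optimal behavior. Suppose $a^n_{<h}\to a^\star_{<h}$ in $P^{a^\star}_\theta$-probability. Equation (8) and Lemma 13 give $\Delta_{\theta,h}(o_{\le h},a^n_{\le h})\to0$ in the same sense. Pass to almost surely convergent subsequences. Continuity, compactness of $\mathsf A$ and uniqueness of the maximizer then force $a^n_h\to a^\star_h$. Thus $a^n\to a^\star$ in probability, and Theorem 3 applies with $\nu=P^{a^\star}_\theta$.

(iii) Suppose every $\Phi_h=\bar c_h(\cdot,0)$ is injective. By (S), $\bar c_h$ then determines $o_{\le h}$ under any head on $\bar\phi$. Inductively, every behavior lies in $\mathcal X_{\bar\phi}$, and (i) gives zero debt.

Suppose instead that $\Phi_hv=0$ for some $v\ne0$. Take independent standard Gaussian observations. Let the return be minus the squared distance to a target behavior that plays $a_\circ$ at every stage, except that stage $h$ adds $r_\circ\tanh(v^\top o_{\le h})$ to the first coordinate. Along this optimal behavior, $\bar c_h$ is independent of $v^\top o_{\le h}$. By (ii), the debt is positive. ∎

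*Proof of Corollary 5.* If $k\le p$, almost every $W$ is surjective. If $k>p$, almost every pair has $W$ injective and $\operatorname{ran}B\not\subseteq\operatorname{ran}W$. In that case $\bar c_h=(c_{\le h},a_{<h})$ determines the whole history through (1), and Corollary 4(i) applies. ∎

## C The Local Law

### C.1 Expansion of regret

Write $\|x\|_H^2=x^\top Hx$.

**Lemma 14.** *Under Assumptions 1 and 6, let $t_n\downarrow0$, let $a^n$ be any behaviors, and put*
$$b^n_h=\big\{a^n_h-a_{0,h}(o_{\le h},a^n_{<h})\big\}/t_n.$$
*Suppose $\mathbb E^{a^n}_{\theta_n}\|b^n_h\|$ is bounded for every $h$, for some sequence $\theta_n\to0$. Then $a^n\to a^0$ in $P_0$-probability. Fix $M\ge2K/\mu$ and let $\tilde b^n_h=b^n_h\mathbf 1\{\|b^n_h\|\le M\}$. Uniformly over $\|\vartheta\|\le1$,*
$$t_n^{-2}\big(V^\star_{t_n\vartheta}-V^{a^n}_{t_n\vartheta}\big)\ge\tfrac12\sum_h\mathbb E\|\tilde b^n_h-J_h\vartheta\|^2_{H_h}+o(1). \tag{9}$$
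*Equality holds if $\|b^n_h\|\le M$ everywhere.*

*Proof.* The unique maximizer $a_{0,h}$ is continuous in $a_{<h}$. If $a^n_{<h}\to a^0_{<h}$ in $P_0$-probability, then Lemma 13 and the moment bound give $t_nb^n_h\to0$ in $P_0$-probability. Hence $a^n_h\to a^0_h$, which proves the first claim by induction. Lemma 13 now applies along any sequence of parameters tending to zero. So $P^{a^n}_{t_n\vartheta}\to P_0$ in total variation, uniformly in $\vartheta$.

For a history $z$, define
$$\gamma_t(b)=t^{-2}\big\{Q^\star_{t\vartheta,h}(z,a_{0,h}(z)+tb)-Q^\star_{t\vartheta,h}(z,a_{0,h}(z))\big\}.$$
The action gradient at $a_{0,h}(z)$ vanishes when $\theta=0$, so its norm is at most $Kt$ when $\theta=t\vartheta$. Strong concavity gives
$$\gamma_t(b)\le K\|b\|-\tfrac\mu2\|b\|^2. \tag{10}$$
Thus $\gamma_t$ is maximized within the ball $\|b\|\le M$. Replacing any $b$ outside this ball by zero lowers $\Delta_{t\vartheta,h}$.

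For small $t$, the whole ball is feasible and $\gamma_t$ is uniformly bounded on it. Fix $o$, and let $t\to0$ and $a_{<h}\to a^0_{<h}(o)$. Taylor's formula and Assumption 6(ii) give
$$\gamma_t(b)\longrightarrow b^\top G_h\vartheta-\tfrac12b^\top H_hb,$$
uniformly in $\|b\|\le M$ and $\|\vartheta\|\le1$. The limit is maximized at $J_h\vartheta$, whose norm is at most $K/\mu$. Consequently
$$t^{-2}\Delta_{t\vartheta,h}(z,a_{0,h}(z)+tb)=\max\gamma_t-\gamma_t(b)\longrightarrow\tfrac12\|b-J_h\vartheta\|^2_{H_h},$$
with the same uniformity.

In (8), truncate $b^n_h$ inside the integrand. Then replace the law by $P_0$ and use bounded convergence. This proves (9). The truncation is the only inequality. ∎

### C.2 Proof of Theorem 7

To prove (4) uniformly, it suffices to consider $t_n\downarrow0$ and laws $\rho_n$ whose moments converge, say $v_{\rho_n}\to v$ and $\Sigma_{\rho_n}\to\Sigma$. By the proof of Corollary 4(i) and dominated convergence, the infimum is unchanged if taken over $\mathcal X_{\bar\phi}$. By Assumption 6(iii), $a^0\in\mathcal X_{\bar\phi}$.

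*Upper bound.* By (S), write $L_{\bar\phi,h}=g_h(\Phi_h(T^{a^0}_ho))$ with $\|g_h\|\le K/\mu$. Define recursively
$$a^n_h=a_{0,h}(z_h)+t_n\,g_h\big(\Phi_h(T^{a^n}_ho)\big)v.$$
For large $n$ this is a feasible head on $\bar\phi$. Lemma 14 gives $a^n\to a^0$, and Lemma 11(a) then gives $b^n_h\to L_{\bar\phi,h}v$ in $L^2(P_0)$. Integrate the equality case of (9) against $\rho_n$. The scaled regret converges to $\operatorname{tr}(\Omega\Sigma)-v^\top\Lambda_{\bar\phi}v$.

*Lower bound.* Choose $a^n\in\mathcal X_{\bar\phi}$ within $t_n^3$ of the infimum. By the upper bound, its regret is $O(t_n^2)$ at some $\theta_n=t_n\vartheta_n$ with $\|\vartheta_n\|\le1$. Equations (8) and (10) then bound $\mathbb E^{a^n}_{\theta_n}\|b^n_h\|^2$, so Lemma 14 applies.

By Assumption 6(iii), $\tilde b^n_h$ is a uniformly bounded function of the closed code under $a^n$. Pass to a subsequence on which the scaled regret approaches its lower limit and each $\tilde b^n_h$ converges weakly in $L^2(P_0)$ to some $b_h$. Property (S) and Lemma 11(b) show that $b_h$ is a function of the *nominal* closed code. Integrate (9) against $\rho_n$ and use weak lower semicontinuity. The lower limit of the scaled regret is at least
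$$\operatorname{tr}(\Omega\Sigma)+\sum_h\mathbb E\big[\tfrac12b_h^\top H_hb_h-b_h^\top G_hv\big].$$
Conditionally on $\bar c_h$, each summand is minimized by $b_h=L_{\bar\phi,h}v$. The expression is therefore at least $\operatorname{tr}(\Omega\Sigma)-v^\top\Lambda_{\bar\phi}v$, which proves (4).

Taking $\rho$ to be a point mass gives the debt formula in (3). Lemma 14 with $a^n=a^0$ gives $V^\star_\theta-V^{a^0}_\theta=\theta^\top\Omega\theta+o(\|\theta\|^2)$. Subtraction gives the motion formula. ∎

### C.3 Proof of Proposition 8

Choose continuous compactly supported functions $f_h$ with
$$\tfrac12\sum_h\mathbb E\|f_h(\bar c_h)-J_hu\|^2_{H_h}\le u^\top\Gamma_{\bar\phi}u+\epsilon/2.$$
By the equality case of Lemma 14 and continuity of $f_h(\bar c_h)$ in past actions, it suffices to play within $\eta t$ of $a_{0,h}+tf_h(\bar c_h)$ on every trajectory, for a sufficiently small fixed $\eta$. We do this with finitely many steps of Lemma 12.

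A *query* about a vector asks for one of two things:

- a coordinate, clipped to a fixed interval, to accuracy $\gamma$;
- a linear form modulo $qt$, to accuracy $\gamma t$.

The interval, the form, $q$ and $\gamma$ do not depend on $t$. An answer therefore takes a number of bits independent of $t$.

Initially, give stage $h$ finitely many queries of the first kind that determine $f_h(\bar c_h)$ within $\eta/3$. Then process $h=N,N-1,\dots,2$ as follows.

1. Split each query about $\bar c_h$ into a query about $c_h$ and queries about $\bar c_s$ and $a_s$ for $s\in I_h$. Divide its accuracy by $8N$, to leave room for summation, rounding and subsequent moves.
2. Reserve finitely many scales $q_jt$ to carry the answers from these stages $s$. Place them after all scales reserved so far, respecting (7) with $\eta/3$ in place of $\eta$. Make them so fine that moves at these and all finer scales change the queried functions of $a_s$ by less than the reduced accuracy.
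3. Add to the list of each $s\in I_h$ the required queries about $\bar c_s$. For every newly reserved scale, also add the query $\lambda_{hs}(\bar c_s)$ modulo $q_jt$, to accuracy $q_jt/(16N)$.

Only earlier stages receive new queries, so all lists remain finite.

At run time, stage $s$ first answers its queries from its reading of $c_s$. It forms its intended action and then makes its moves from coarse to fine. By item 2, its current action is accurate enough whenever it must report on its final action.

For the bit at scale $q_jt$, later moves contribute error at most $q_jt/8$, and the senders' query errors contribute at most $q_jt/16$. Choose $\kappa$ so small that the receiver's read error contributes less than $q_jt/16$ at every reserved scale. The total is below $q_jt/4$, so the bit is decoded correctly.

Decrease $\kappa$ further so that all direct queries about $c_h$ are answered and the nominal action is computed within $\eta t/3$. These are finitely many conditions, none depending on $t$. Forward induction on $h$ shows that every query is answered, and the total action error is at most $\eta t$. ∎

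## D The Multiplicative Example

*Proof of Proposition 9.* The action $a_1$ is a smooth function of $(c_1,c_2)$. Differentiating this identity gives a relation with $\beta_1\ne0$ in every linearization.

Suppose $a^n\in\mathcal X_\phi$ and $a^n_1\to0$ in probability. Let $w$ be the standard Gaussian density on $\mathbb R^2$, and put $f(x)=\operatorname{sign}x_1$. For $y\in\mathbb R^2$, let $\sigma^n_y$ be the image of the signed measure $fw\,dx$ under $x\mapsto a^n_1(x)+x^\top y$. Define $\sigma_y$ in the same way with zero action.

At frequency $\xi$, the Fourier transform of $\sigma^n_y-\sigma_y$ is $\widehat g_{n,\xi}(\xi y)$, where $g_{n,\xi}=fw\,(e^{-i\xi a^n_1}-1)$. Plancherel's theorem in $\mathbb R^2$ gives
$$\int|\widehat g_{n,\xi}(\xi y)|^2w(y)\,dy\le\min\big\{\|g_{n,\xi}\|_1^2,\ C\xi^{-2}\|g_{n,\xi}\|_2^2\big\}.$$
The right side tends to zero for each $\xi$ and is dominated by $C'\min\{1,\xi^{-2}\}$. Integrate in $\xi$ and apply Plancherel's theorem in $\mathbb R$. The measures $\sigma^n_y-\sigma_y$ then have densities, for almost every $y$, that tend to zero in $L^2(w(y)\,dy\,ds)$.

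By Cauchy–Schwarz, their average variation on $\{|s|\le M\}$ tends to zero. Their average variation outside this set is at most $2\,\mathbb P(|o_1^\top o_2|>M-1)$. Letting $M\to\infty$ shows that
$$\int\|\sigma^n_y-\sigma_y\|_{\mathrm{TV}}\,w(y)\,dy\longrightarrow0.$$
Since $a^n_2$ is a function of $c_2$ bounded by one,
$$\limsup_n\mathbb E[f(o_1)a^n_2]\le\mathbb E\big|\mathbb E[f(o_1)\mid o_2,\ o_1^\top o_2]\big|<1.$$
The last inequality holds because $o_{1,1}$ is almost surely a nondegenerate Gaussian under this conditioning. Hence $a^n_2$ cannot converge in probability to $f(o_1)$. ∎
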